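\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\un}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\CW}{\mathrm{CW}}
\newcommand{\cw}{\mathrm{cw}}
\newcommand{\Q}{\widetilde Q}

\title{A lossless laser method for W-shaped tensors\\through a cyclic recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a new extraction theorem for partitioned tensors whose block
pattern is the W tensor, in every order and over every field. Powers of
such a tensor restrict, with subexponential overhead, to products of its
blocks times an explicit network of unit tensors. The network retains
the entropy of the pattern across every bipartition of the legs at once.
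In order three, the laser method extracts $(27/4)^{N/3}$ independent
copies of a product of blocks from the $N$th power. We extract
$(4/3)^N$ copies, each multiplied by a new matrix product of side
$(27/16)^{N/3}$. This determines the exact tradeoff between multiplicity
and square matrix size for the small Coppersmith--Winograd tensors,
whenever the multiplicity is at least $(4/3)^N$. It also gives an exact
minimum-cut formula for the asymptotic subrank of every complex network
of W tensors and unit tensors. Applied to $\CW_5$, it gives $\omega<2.32$
by a hand calculation, where optimized combination-loss analysis gives
$2.37116$. It does not improve the best known bound $\omega\le9/4$.
The proof replaces a finite tree of optimized parameters by a recursion
that calls itself, and solves that recursion by a maximum principle.
\end{abstract}

\section{Introduction}

We give a new form of the laser method for the block pattern underlying
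the small Coppersmith--Winograd tensor. The usual method turns the
entropy of a pattern into independent copies of its blocks. Ours turns
much of the same entropy into new matrix dimensions, and loses none of
it in the exchange.

All logarithms are binary, $h$ is the binary entropy function, and
$\omega$ is the matrix multiplication exponent. A tensor
$T\in V_1\otimes\dots\otimes V_k$ is \emph{W-shaped} if
$V_i=V_i^0\oplus V_i^1$ for each $i$ and
\[
 T=T_1+\dots+T_k,\qquad T_i\in V_i^1\otimes\bigotimes_{j\ne i}V_j^0 .
\]
The blocks $T_i$ are otherwise arbitrary. Scalar blocks give the tensor
$W_k=\sum_i e_0\otimes\dots\otimes e_1\otimes\dots\otimes e_0$, with
$e_1$ in position $i$. Dot products of length $q$ give the small
Coppersmith--Winograd tensor
$\cw_q=\sum_{i=1}^q(x_0y_iz_i+x_iy_0z_i+x_iy_iz_0)$. The large tensor is
\[
 \CW_q=\cw_q+x_{q+1}y_0z_0+x_0y_{q+1}z_0+x_0y_0z_{q+1}.
\]
Both have border rank at most $q+2$~\cite{cw90}.

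Coppersmith and Winograd~\cite{cw90} extract $(27/4)^{N/3-o(N)}$
independent products of blocks from the $N$th power of a W-shaped
3-tensor. That count is optimal~\cite{strassen91}, and Vrana and
Christandl found the corresponding count for $W_k$~\cite{vc15}.
Combination-loss analysis~\cite{duan23,alman25} refines the extraction
from $\CW_5$ through several recursion levels. At level four, numerical
optimization gives $2.371177$~\cite{dupont26} and
$2.37115924$~\cite{zadeh26}. The last construction has $212\,820$
parameters, shared along an acyclic graph. We ask what such a recursion
yields when its depth is unbounded and its graph may have a cycle. For
the W pattern, one such recursion can be solved in closed form.

For $S\subseteq[k]$, let $\un r_S$ be the unit tensor of size $r$ on the
legs in $S$, with the other legs one-dimensional. Put
$\un r=\un r_{[k]}$. For real $r_j\ge0$ and nonzero tensors $U_j$, write
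$T\gtrsim\bigotimes_jU_j^{\otimes r_j}$ if
$T^{\otimes N}\otimes\un{2^{o(N)}}$ restricts to
$\bigotimes_jU_j^{\otimes\lfloor r_jN\rfloor}$. Factors with exponent
zero are omitted. For a probability vector $\alpha$ on $[k]$ and
$|S|\ge2$, define
\begin{equation}
 \gamma_S(\alpha)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}
   \bigl(1-\alpha(R)\bigr)\log\bigl(1-\alpha(R)\bigr),
 \label{eq:rates}
\end{equation}
where $\alpha(R)=\sum_{i\in R}\alpha_i$ and $0\log0=0$. A set
\emph{crosses} $A$ if it meets both $A$ and its complement.

\begin{theorem}
\label{thm:main}
Let $T$ be a W-shaped tensor of order $k\ge2$ over any field, and let
$\alpha$ be a probability vector with $T_i\ne0$ whenever $\alpha_i>0$.
Then every $\gamma_S(\alpha)$ is nonnegative, and
\[
 T\gtrsim\bigotimes_{|S|\ge2}\un2_S^{\otimes\gamma_S(\alpha)}
   \otimes\bigotimes_{i=1}^kT_i^{\otimes\alpha_i}.
\]
Moreover, for every $A\subseteq[k]$,
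\begin{equation}
 \sum_{S\text{ crosses }A}\gamma_S(\alpha)=h(\alpha(A)).
 \label{eq:cut}
\end{equation}
\end{theorem}

Identity~\eqref{eq:cut} is the sense in which the extraction is
lossless. Its right side is the exponent of the flattening rank, across
$A$, of the part of $W_k^{\otimes N}$ of type $\alpha$. The network
matches all these exponents simultaneously.

For $k=3$, the three two-leg unit tensors form a matrix multiplication
tensor. With uniform $\alpha$ the theorem reads
\begin{equation}
 T\gtrsim\un2^{\otimes\log(4/3)}\otimes
 \un{2,2,2}^{\otimes\frac13\log(27/16)}\otimes
 (T_1\otimes T_2\otimes T_3)^{\otimes1/3}.
 \label{eq:three}
\end{equation}
An $n\times n$ matrix product contains $n^{2-o(1)}$ independent scalar
products, and $(4/3)(27/16)^{2/3}=(27/4)^{1/3}$. Thus \eqref{eq:three}
recovers the optimal count of Coppersmith and Winograd, while keeping
more than half of its exponent in the form of matrix dimensions.

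\begin{theorem}
\label{thm:cw}
The following hold over every field.
\begin{enumerate}
\item[(a)] Let $q\ge1$, $E\ge\log(4/3)$ and $M\ge0$. Then
$\cw_q\gtrsim\un2^{\otimes E}\otimes\un{2,2,2}^{\otimes M}$ if and only if
\[
 E+2M\le h(1/3)+\tfrac23\log q .
\]
\item[(b)] $\CW_5^{\otimes2}\gtrsim\un2^{\otimes E}\otimes\un{2,2,2}^{\otimes M}$ for
\[
 E=\tfrac{13}5\log3-\log5-\tfrac65,\qquad
 M=\tfrac23+\tfrac85\log5-\tfrac75\log3 .
\]
The resulting exponent bound $(2\log7-E)/M$ is less than $2.32$.
\end{enumerate}
\end{theorem}

The classical method reaches the line in (a) only for
$E\ge h(1/3)=0.918\ldots$. We reach it for all
$E\ge\log(4/3)=0.415\ldots$. The new endpoint gives
\begin{equation}
 \omega\le\frac{3\log\bigl(3(q+2)/4\bigr)}{\log(27q/16)} .
 \label{eq:closed}
\end{equation}

In higher order, Theorem~\ref{thm:main} determines the asymptotic
subrank $\Q(T)=\lim_NQ(T^{\otimes N})^{1/N}$ of a class of tensors that
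need have no symmetry. Here $Q(T)$ is the largest $r$ such that $T$
restricts to $\un r$. Let $W_e$ denote the W tensor on the legs in
$e\subseteq[k]$, with the other legs one-dimensional.

\begin{theorem}
\label{thm:network}
Let $\mathcal E$ and $\mathcal F$ be finite families of subsets of $[k]$
of size at least two, with repetitions allowed. Over $\mathbb C$, put
$T=\bigotimes_{e\in\mathcal E}W_e\otimes\bigotimes_{f\in\mathcal F}\un2_f$.
Then
\[
 \log\Q(T)=\max_{(\alpha_e)}\ \min_{\emptyset\ne A\subsetneq[k]}
 \Bigl[\sum_{e\in\mathcal E}h\bigl(\alpha_e(A\cap e)\bigr)
   +\#\{f\in\mathcal F:f\text{ crosses }A\}\Bigr],
\]
where each $\alpha_e$ ranges over the probability vectors on $e$.
\end{theorem}

This contains two theorems of Vrana and Christandl: the case of a single
W tensor~\cite{vc15}, and the case of unit tensors alone~\cite{vc17},
which our proof uses. It does not follow by converting each W tensor to
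a unit tensor on its own legs. For example,
$W_4^{\otimes5}\otimes\un2_{\{1,2\}}\otimes\un2_{\{3,4\}}$ has asymptotic
subrank $2^5$, while that conversion gives $2^{5h(1/4)}<2^{4.06}$.

None of these results lowers the best known bound on $\omega$.
OpenAI proved $\omega\le9/4$ from polynomial multiplication
tensors~\cite{openai94}, and the proof works over every
field~\cite{abz26}. Table~\ref{tab:bounds} shows what different starting
tensors have been proved to give.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Work & Starting tensor & Bound on $\omega$\\
\midrule
Coppersmith and Winograd~\cite{cw90} & $\cw_8$ & $<2.404$\\
Coppersmith and Winograd~\cite{cw90} & $\CW_6$ & $<2.375477$\\
Dupont et al.~\cite{dupont26} & $\CW_5$ & $<2.371177$\\
Zadeh~\cite{zadeh26} & $\CW_5$ & $<2.37115924$\\
Amanov, van den Berg and Zuiddam~\cite{abz26} & Strassen's tensor & $<2.3212$\\
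OpenAI~\cite{openai94} & polynomial multiplication & $\le2.25$\\
\midrule
This paper, \eqref{eq:closed} & $\cw_5$ & $<2.333$\\
This paper, \eqref{eq:closed} & $\cw_7$ & $<2.321$\\
This paper, Theorem~\ref{thm:cw}(b) & $\CW_5$ & $<2.32$\\
\bottomrule
\end{tabular}
\caption{Selected bounds and their starting tensors. The last three rows
do not call the $9/4$ algorithm.}
\label{tab:bounds}
\end{table}

\paragraph{Contributions.}
The proof has three components.
\begin{enumerate}
\item \textbf{A recursion with a cycle.} Splitting one factor off a
constituent of $T^{\otimes n}$ gives another W-shaped tensor. Since the
blocks are arbitrary, one function of $\alpha$ governs every node.
\item \textbf{A maximum principle.} Each round gains a multiple of
$\log n$. Bounded losses are therefore irrelevant, and a comparison
function certifies the whole recursion.
\item \textbf{An exact solution.} The rates~\eqref{eq:rates} give a
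comparison function that matches the gain on every face of the simplex.
\end{enumerate}

The essential earlier ingredient is OpenAI's separation
inequality~\cite{openai94}; see also~\cite[Lemma~4.6]{abz26}. It handles
blocks that share a leg. Lemma~\ref{lem:sep} is its direct extension to
order $k$, and we claim no novelty for that step. Degeneration by
quadratic weights goes back to Strassen~\cite{strassen87}. OpenAI's
earlier manuscript~\cite{openai258} obtains $\omega<2.258$ from
separation and recursive Boolean labels. The threshold step in the proof
of Theorem~\ref{thm:cw}(b) is of that kind. We have not been able to
compare that manuscript's intermediate inequalities with the case $k=3$
of Theorem~\ref{thm:main}.

Section~\ref{sec:construction} builds the recursion, and
Section~\ref{sec:optimization} solves it. Section~\ref{sec:verification}
proves the three theorems. The appendix proves the separation inequality
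and a binomial estimate.

\section{Construction and parameter family}
\label{sec:construction}

\subsection{Spectral points and separation}

A \emph{spectral point} is a map $\phi$ from $k$-tensors to nonnegative
reals that is additive under direct sum, multiplicative under Kronecker
product and monotone under restriction, with $\phi(\un1)=1$. It is also
monotone under degeneration, and $\phi(T)\ge1$ for $T\ne0$. Put
$\delta(S)=\log\phi(\un2_S)\ge0$. Multiplicativity and monotonicity give
$\phi(\un r_S)=r^{\delta(S)}$.

We use Strassen's duality theorem~\cite{strassen88,wz26}. If
$\phi(U)\le\phi(T)$ for every $\phi$, then
$T^{\otimes n}\otimes\un{2^{o(n)}}$ restricts to $U^{\otimes n}$.
The asymptotic rank of $T$ is $\max_\phi\phi(T)$. If some power of $T$
restricts to $\un2$, then $\Q(T)=\min_\phi\phi(T)$. It follows that
\begin{equation}
 \log\phi(T)\ge\sum_jr_j\log\phi(U_j)\ \text{ for all }\phi
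 \quad\Longrightarrow\quad T\gtrsim\bigotimes_jU_j^{\otimes r_j}.
 \label{eq:duality}
\end{equation}
Indeed, apply duality to $T^{\otimes m}$ and
$\bigotimes_jU_j^{\otimes\lfloor r_jm\rfloor}$. In the $N$th power, the
factors lost to rounding have total rank $2^{O(N/m+m)}$ and can be
supplied by the overhead. Since $m$ is arbitrary, the overhead is
$2^{o(N)}$.

All degenerations of block patterns below have one form. Assign an
integer weight to each part of each leg, so that every nonzero block has
nonnegative total weight. Scaling each part by the corresponding power
of $\varepsilon$ degenerates the tensor to the sum of its blocks of
weight zero.

A sum $U=\sum_{t=1}^mU_t$ is \emph{separated on $A$} if each leg $i\in A$
splits as $\bigoplus_tV_{i,t}$, with $U_t$ using only $V_{i,t}$. The
other legs may be shared. We write $H$ for Shannon entropy.

\begin{lemma}[Separation]
\label{lem:sep}
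Suppose $U=\sum_tU_t$ is separated on $A$, where $|A|\ge2$ and every
$U_t$ is nonzero. For every probability vector $\beta$,
\[
 \log\phi(U)\ge\delta(A)H(\beta)+\sum_t\beta_t\log\phi(U_t).
\]
\end{lemma}

The proof is in Appendix~\ref{app:sep}.

\subsection{One function shared by all occurrences}

Fix a spectral point $\phi$, and let $\Delta$ be the simplex of
probability vectors on $[k]$. Call a W-shaped tensor \emph{admissible}
for $\alpha\in\Delta$ if $T_i\ne0$ whenever $\alpha_i>0$. Define
\begin{equation}
 v(\alpha)=\inf_{T\text{ admissible for }\alpha}
 \Bigl[\log\phi(T)-\sum_{i:\alpha_i>0}\alpha_i\log\phi(T_i)\Bigr].
 \label{eq:v}
\end{equation}
The infimum runs over blocks of all dimensions. This is what allows the
recursion to call itself.

\begin{lemma}
\label{lem:v}
The function $v$ is lower semicontinuous, and $0\le v\le\log k$.
\end{lemma}

\begin{proof}
Each block is a restriction of $T$, so $v\ge0$. Taking $T=W_k$, of rank
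at most $k$, gives the upper bound. For $\beta$ near $\alpha$, put
$t=1-\min_{i:\alpha_i>0}\beta_i/\alpha_i$. Then $0\le t<1$ and
$\beta=(1-t)\alpha+t\beta'$ for some $\beta'\in\Delta$. A tensor
admissible for $\beta$ is admissible for $\alpha$, and for $\beta'$ if
$t>0$. Hence $v(\beta)\ge(1-t)v(\alpha)$. Finally, $t\to0$ as
$\beta\to\alpha$.
\end{proof}

\subsection{Shapes and the recursive inequality}

Fix $\alpha\in\Delta$ with support $A$, where $a=|A|\ge2$, and relabel so
that $A=\{1,\dots,a\}$. Let $T$ be admissible for $\alpha$. Zero out
$V_j^1$ for $j\notin A$. This removes the blocks outside $A$ and does not
increase $\phi(T)$.

Partition each leg of $T^{\otimes m}$ according to how many of its $m$
factors have superscript $1$. The blocks are indexed by \emph{shapes}
$\sigma\in\mathbb Z_{\ge0}^a$ of sum $m$:
\[
 T^{\otimes m}=\sum_\sigma T^{(\sigma)},\qquad
 T^{(\sigma)}=\sum_{\substack{w\in A^m\\w\text{ has content }\sigma}}
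 T_{w_1}\otimes\dots\otimes T_{w_m}.
\]
Each summand of $T^{(\sigma)}$ is a restriction of it, so
$T^{(\sigma)}\ne0$. Put $L(\sigma)=\log\phi(T^{(\sigma)})$ and $L(0)=0$.
Let $X_m$ be the content of $m$ independent letters drawn from $\alpha$.
Constants in $O_\alpha(\cdot)$ do not depend on $T$, $m$ or $n$.

\begin{lemma}[Splitting off one factor]
\label{lem:inner}
For every $n\ge1$,
\[
 \E L(X_n)\ge\sum_{m=1}^n\E\,v(X_m/m)+n\sum_{i\in A}\alpha_i\log\phi(T_i).
\]
\end{lemma}

\begin{proof}
Split each leg of $T^{(\sigma)}$ according to the superscript of its last
factor. This makes $T^{(\sigma)}$ W-shaped. Its $i$th block is
$T^{(\sigma-e_i)}\otimes T_i$ if $\sigma_i>0$, and zero otherwise. It is
therefore admissible for $\sigma/m$, and \eqref{eq:v} gives
\[
 L(\sigma)\ge v(\sigma/m)+\sum_{i:\sigma_i>0}\frac{\sigma_i}m
 \bigl[L(\sigma-e_i)+\log\phi(T_i)\bigr].
\]
Given $X_m=\sigma$, the last letter equals $i$ with probability
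$\sigma_i/m$. Taking expectations,
\[
 \E L(X_m)\ge\E\,v(X_m/m)+\E L(X_{m-1})+\sum_{i\in A}\alpha_i\log\phi(T_i).
\]
Sum over $m$.
\end{proof}

\begin{lemma}[Extracting a line of shapes]
\label{lem:outer}
For every $n\ge1$,
\[
 n\log\phi(T)\ge\E L(X_n)+\tfrac12\delta(A)\log n-O_\alpha(1).
\]
\end{lemma}

\begin{proof}
For a shape $\sigma$ of sum $n$, put
$\ell(\sigma)=(\sigma_2-\sigma_1,\dots,\sigma_{a-1}-\sigma_1)$. This list
is empty if $a=2$. Fix a value $(c_2,\dots,c_{a-1})$ of $\ell$ and put
$c_1=0$. Consider the weight
\[
 (a-1)\sum_{i<a}(\sigma_i-c_i)^2-\Bigl(n-\sigma_a-\sum_{i<a}c_i\Bigr)^2 .
\]
It is a sum of integer functions of single coordinates of $\sigma$.
The last bracket equals $\sum_{i<a}(\sigma_i-c_i)$. By Cauchy--Schwarz,
the weight is nonnegative and vanishes exactly when the numbers
$\sigma_i-c_i$, $i<a$, are all equal. Thus $T^{\otimes n}$ degenerates to
the sum of the $T^{(\sigma)}$ with the chosen value of $\ell$.

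These shapes lie on a line with direction $(1,\dots,1,1-a)$. Distinct
shapes on it differ in every coordinate, so the sum is separated on $A$.
Apply Lemma~\ref{lem:sep} with the conditional law of $X_n$ on this line,
and average over lines:
\[
 n\log\phi(T)\ge\delta(A)\bigl[H(X_n)-H(\ell(X_n))\bigr]+\E L(X_n).
\]
By Stirling's formula, every multinomial probability is
$O_\alpha(n^{-(a-1)/2})$. Hence
$H(X_n)\ge\frac{a-1}2\log n-O_\alpha(1)$. Each of the $a-2$ coordinates
of $\ell(X_n)$ is integer-valued with variance at most $n$, so has
entropy at most $\frac12\log n+O(1)$. The bracket is therefore at least
$\frac12\log n-O_\alpha(1)$. Also $0\le\delta(A)\le1$, since $\un2_A$
is a restriction of $\un2$.
\end{proof}

Combine the two lemmas and take the infimum over $T$. For every $\alpha$
whose support $A$ has at least two elements,
\begin{equation}
 \sum_{m=1}^n\bigl[v(\alpha)-\E\,v(X_m/m)\bigr]
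 \ge\tfrac12\delta(A)\log n-O_\alpha(1).
 \label{eq:cycle}
\end{equation}
The unknown function $v$ appears both at the root and at its
descendants.

\section{Structured optimization of the construction}
\label{sec:optimization}

\subsection{A maximum principle}

Inequality~\eqref{eq:cycle} forces $v$ to exceed its averages by a
definite amount. Any function that exceeds its averages by no more than
that amount, and is nonpositive at the vertices, lies below $v$.

\begin{proposition}[Comparison]
\label{prop:max}
Let $g:\Delta\to\mathbb R$ be continuous, with $g\le0$ at the vertices.
Suppose that for every $\alpha$ whose support $A$ has $|A|\ge2$,
\begin{equation}
 \sum_{m=1}^n\bigl[g(\alpha)-\E\,g(X_m/m)\bigr]
 \le\tfrac12\delta(A)\log n+O_\alpha(1).
 \label{eq:sub}
\end{equation}
Then $v\ge g$ on $\Delta$.
\end{proposition}

\begin{proof}
Fix $\eta>0$ and put $D(\beta)=g(\beta)-v(\beta)+\eta\|\beta\|_2^2$.
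By Lemma~\ref{lem:v}, $D$ is upper semicontinuous, so it attains its
maximum at some $\alpha\in\Delta$. Suppose $\alpha$ is not a vertex. We
have
\[
 \E\|X_m/m\|_2^2-\|\alpha\|_2^2=\frac{1-\|\alpha\|_2^2}m .
\]
Subtracting \eqref{eq:cycle} from \eqref{eq:sub} therefore gives
\[
 0\le\sum_{m=1}^n\bigl[D(\alpha)-\E D(X_m/m)\bigr]
 \le O_\alpha(1)-\eta\bigl(1-\|\alpha\|_2^2\bigr)\sum_{m=1}^n\frac1m .
\]
Since $\|\alpha\|_2<1$, this fails for large $n$. So $\alpha$ is a
vertex, and $D(\alpha)\le\eta$. It follows that $g-v\le\eta$ everywhere.
Let $\eta\to0$.
\end{proof}

The constants in \eqref{eq:cycle} and \eqref{eq:sub} may grow as
$\alpha$ approaches a smaller face. This causes no difficulty, because
the proof uses them at one fixed point.

\subsection{The exact solution}

Put $u(x)=(1-x)\log(1-x)$ on $[0,1]$, so that
$\gamma_S(\alpha)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}u(\alpha(R))$.

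\begin{lemma}
\label{lem:rates}
The functions $\gamma_S$, $|S|\ge2$, are continuous and nonnegative, and
vanish at the vertices. They satisfy \eqref{eq:cut}. If $\alpha$ has
support $A$, then
\begin{equation}
 \gamma_S(\alpha)-\E\,\gamma_S(X_m/m)
 =\frac{\log e}{2m}\,\mathbf1[S=A]+O_\alpha(m^{-3/2}).
 \label{eq:drift}
\end{equation}
\end{lemma}

\begin{proof}
Continuity is clear, and $u(0)=u(1)=0$ gives the values at the vertices.
With $s=|S|$, the number $\gamma_S$ is an $s$-fold difference of $u$ at
$0$, with steps $\alpha_i$, $i\in S$. When the steps sum to less than
one, it equals the integral of $u^{(s)}(\sum_it_i)$ over the box
$\prod_{i\in S}[0,\alpha_i]$. Since
\[
 u^{(s)}(x)=\frac{(s-2)!\,\log e}{(1-x)^{s-1}}>0\qquad(s\ge2),
\]
it is nonnegative. Continuity in the steps covers the remaining case.

Extend the defining formula to $|S|\le1$. M\"obius inversion gives
$\sum_{S\subseteq R}\gamma_S=u(\alpha(R))$, and $\gamma_\emptyset=0$.
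A set fails to cross $B\subseteq[k]$ exactly when it lies in $B$ or in
its complement. The sum over the sets crossing $B$ is thus
\[
 u(1)-u(\alpha(B))-u(1-\alpha(B))=h(\alpha(B)),
\]
which is \eqref{eq:cut}.

The count $X_m(R)$ is binomial with parameter $\alpha(R)$, and
$\alpha(R)=1$ exactly when $R\supseteq A$. By Lemma~\ref{lem:binomial},
\[
 u(\alpha(R))-\E\,u(X_m(R)/m)
 =\frac{\log e}{2m}\bigl(\mathbf1[R\supseteq A]-\alpha(R)\bigr)
 +O_\alpha(m^{-3/2}).
\]
Take the alternating sum over $R\subseteq S$. The additive term
$\alpha(R)$ cancels because $|S|\ge2$. The indicator contributes
$\sum_{A\subseteq R\subseteq S}(-1)^{|S\setminus R|}=\mathbf1[S=A]$.
\end{proof}

\section{Rigorous verification}
\label{sec:verification}

\subsection{The extraction theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\phi$ and put $g=\sum_{|S|\ge2}\delta(S)\gamma_S$. This function is
continuous and vanishes at the vertices. Summing \eqref{eq:drift} over
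$m\le n$ gives \eqref{eq:sub}. Proposition~\ref{prop:max} yields
$v\ge g$. In other words, every admissible $T$ satisfies
\begin{equation}
 \log\phi(T)\ge\sum_{|S|\ge2}\gamma_S(\alpha)\delta(S)
 +\sum_{i:\alpha_i>0}\alpha_i\log\phi(T_i).
 \label{eq:spectral}
\end{equation}
This holds for every $\phi$, so \eqref{eq:duality} gives the restriction.
The other assertions are in Lemma~\ref{lem:rates}.
\end{proof}

For $k=3$, expanding \eqref{eq:rates} gives
\begin{equation}
 \gamma_{123}=2H(\alpha)-\sum_ih(\alpha_i),\qquad
 \gamma_{ij}=h(\alpha_i)+h(\alpha_j)-H(\alpha).
 \label{eq:k3}
\end{equation}
Thus the new matrix dimension shared by legs $i$ and $j$ has exponent
equal to the mutual information of their labels. At uniform $\alpha$,
the rates are $\log(4/3)$ and $\frac13\log(27/16)$, which proves
\eqref{eq:three}.

\subsection{Matching upper bounds}

The \emph{partition rank} of a tensor is the least number of summands in
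a decomposition of it, each of which factors across some bipartition of
the legs. It is subadditive, monotone under restriction, and at most
every flattening rank. The partition rank of $\un r$ is
$r$~\cite{naslund20}.

\begin{proof}[Proof of Theorem~\ref{thm:cw}(a)]
Put $s=h(1/3)+\frac23\log q$. The three blocks of $\cw_q$ have product
$\un{q,q,q}$. Hence \eqref{eq:spectral} and \eqref{eq:duality} give the
pair
\[
 E_0=\log(4/3),\qquad M_0=\tfrac13\log(27q/16),\qquad E_0+2M_0=s .
\]
The tensor $\un{n,n,n}$ restricts to $\un{n^{2-o(1)}}$~\cite{rs78}.
So for $M\le M_0$ we can exchange $M_0-M$ of the matrix exponent for
$2(M_0-M)$ of the multiplicity exponent. This gives every pair with
$E\ge E_0$ and $E+2M\le s$.

Conversely, $\cw_q^{\otimes N}$ is a sum of at most $(N+1)^2$ blocks, one
for each shape $N\alpha$. Leg $i$ of such a block has dimension at most
$2^{N[h(\alpha_i)+(1-\alpha_i)\log q]}$. By concavity, the three brackets
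have average at most $s$. The partition rank of
$\cw_q^{\otimes N}\otimes\un{2^{o(N)}}$ is therefore at most
$2^{sN+o(N)}$. The target restricts to a unit tensor of size
$2^{(E+2M)N-o(N)}$, so $E+2M\le s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Let $\rho$ denote the right side of the formula.

For the upper bound, decompose $T^{\otimes N}$ according to the shape
$N\alpha_e$ of each $W_e^{\otimes N}$. There are polynomially many
summands. In the block of shape $N\alpha_e$, fix the set of positions
whose letter lies in $A$. The resulting terms factor across $A$, and
there are $\binom N{N\alpha_e(A\cap e)}$ such sets. So this block has
flattening rank at most $2^{Nh(\alpha_e(A\cap e))}$ across $A$.
Flattening ranks multiply, so every summand of $T^{\otimes N}$ has rank
at most $2^{\rho N}$ across some cut. The partition rank bound gives
$\Q(T)\le2^\rho$.

For the lower bound we may assume $\rho>0$. We use the theorem
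of~\cite{vc17}: for a hypergraph $\mathcal H$ on $[k]$, the complex
tensor $\bigotimes_{S\in\mathcal H}\un2_S$ has asymptotic subrank $2^c$,
where $c$ is the least number of edges crossing a nontrivial cut.
Choose maximizing vectors $\alpha_e$, extended by zero to $[k]$. Let
$\mathcal H_N$ contain $N$ copies of each $f\in\mathcal F$, and
$\sum_e\lfloor N\gamma_S(\alpha_e)\rfloor$ further copies of each $S$.
By \eqref{eq:cut}, every nontrivial cut is crossed by at least
$\rho N-O(1)$ edges. Applying \eqref{eq:spectral} to each $W_e$, we get
\[
 \phi(T)^N\ge\phi\Bigl(\bigotimes_{S\in\mathcal H_N}\un2_S\Bigr)
 \ge2^{\rho N-O(1)} .
\]
Thus $\phi(T)\ge2^\rho$ for every $\phi$.

Since $\rho>0$, the hypergraph $\mathcal E\cup\mathcal F$ is connected.
Each factor of $T$ restricts to $\un2_{\{i,j\}}$ for any two of its legs.
So some power of $T$ restricts to the product of these tensors over a
spanning tree, and hence to $\un2$. Duality now gives
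$\Q(T)\ge2^\rho$.
\end{proof}

\subsection{The exponent from $\CW_5$}

For $k=3$, put $\tau=\delta(12)+\delta(13)+\delta(23)=\log\phi(\un{2,2,2})$.
By duality, $\omega=\max_\phi\tau$. Thus a restriction
$T\gtrsim\un2^{\otimes E}\otimes\un{2,2,2}^{\otimes M}$, with $M>0$, from
a tensor of border rank at most $2^C$ gives $\omega\le(C-E)/M$. The pair
$(E_0,M_0)$ above gives \eqref{eq:closed}.

\begin{proof}[Proof of Theorem~\ref{thm:cw}(b)]
In $\CW_q$, give the variable with index $0$ degree $0$, those with
indices $1,\dots,q$ degree $1$, and the last one degree $2$. The blocks
$T_{ijl}$ of $\CW_q^{\otimes2}$ have $i+j+l=4$, so at least one of
$i,j,l$ is at least two. Use the weight
$\mathbf1[i\ge2]+\mathbf1[j\ge2]+\mathbf1[l\ge2]-1$. It degenerates
$\CW_q^{\otimes2}$ to a W-shaped tensor whose blocks $B_1,B_2,B_3$ are the
cyclic permutations of
\[
 B_1=T_{211}+T_{301}+T_{310}+T_{400}.
\]
By \eqref{eq:spectral},
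\begin{equation}
 2\log\phi(\CW_q)\ge\log\tfrac43+\tfrac\tau3\log\tfrac{27}{16}
 +\tfrac13\sum_{i=1}^3\log\phi(B_i).
 \label{eq:square}
\end{equation}

Zero out the degree-four variable on the first leg of $B_1$. What remains
is W-shaped, with blocks $T_{211},T_{301},T_{310}$. The parts with
superscript $1$ are those of degrees $2,0,0$ on the three legs. The last
two blocks are $\un{2q}_{13}$ and $\un{2q}_{12}$. The first restricts to
\[
 \sum_{i,j=1}^qx_{ij}y_{i0}z_{0j}+\sum_{i,j=1}^qx_{ij}y_{0j}z_{i0}.
\]
This sum is separated on $\{2,3\}$, and each summand is isomorphic to
$\un q_{12}\otimes\un q_{13}$. Lemma~\ref{lem:sep} gives
\[
 \log\phi(T_{211})\ge\delta(23)+\bigl(\delta(12)+\delta(13)\bigr)\log q .
\]

Take $q=5$, apply \eqref{eq:spectral} with $\alpha=(4/5,1/10,1/10)$, and
average over the three cyclic permutations:
\[
 \tfrac13\sum_i\log\phi(B_i)\ge\gamma_{123}+\tfrac\tau3
 \Bigl(\gamma_{12}+\gamma_{13}+\gamma_{23}+\tfrac45\log50+\tfrac15\log10\Bigr).
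\]
Formula~\eqref{eq:k3} gives
\[
 \gamma_{123}=\tfrac{18}5\log3-\log5-\tfrac{16}5,\qquad
 \gamma_{12}+\gamma_{13}+\gamma_{23}=5+3\log5-\tfrac{36}5\log3 .
\]
Substitution in \eqref{eq:square} yields $2\log\phi(\CW_5)\ge E+\tau M$
with the stated $E$ and $M$. Now apply \eqref{eq:duality}.

Finally, use $1.5849<\log3<1.5850$, $2.3219<\log5<2.3220$ and
$\log7<2.8074$. These give $E>0.5987$ and $M>2.1627$. Therefore
\[
 E+2.32\,M>5.6161>2\log7 .\qedhere
\]
\end{proof}

\section{Discussion}

The rates have a probabilistic interpretation, which the proof does not
need. The passage from $\alpha$ to $X_m/m$ is one generation of
Wright--Fisher sampling. In the diffusion limit, $\gamma_S$ is
proportional to the expected time during which the surviving letters are
exactly those in $S$. Expressions such as $u$ are familiar from the study
of fixation times~\cite{ko69}. The covariance of this diffusion is the
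inverse of the Fisher metric whose scales are used
in~\cite{zadeh26} to condition the numerical search.

In order three, \eqref{eq:three} shows that every W-shaped tensor with
nonzero blocks satisfies
\[
 \phi(T)\ge\tfrac43\bigl(\tfrac{27}{16}\bigr)^{\tau/3}
 \bigl(\phi(T_1)\phi(T_2)\phi(T_3)\bigr)^{1/3}.
\]
At $\tau=2$ the constant is the classical $(27/4)^{1/3}=1.889\ldots$.
At $\tau=9/4$ it is $1.974\ldots$. No constant above $2$ is possible,
since $W_3$ has border rank two. We have not closed this last gap. In
particular, we do not show that powers of $W_3$ or of a
Coppersmith--Winograd tensor attain the exponent $9/4$.

Theorem~\ref{thm:cw}(a) also leaves open the range $E<\log(4/3)$. For
$q=2$, its endpoint shows that the asymptotic rank of $\cw_2$ is at least
$3(3/2)^{\omega-2}$, where the classical extraction gives
$3\cdot2^{(\omega-2)/3}$. Extending the exact solution to the full
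six-block pattern of $\CW_q$ is a natural next problem.

\begin{thebibliography}{99}\small
\bibitem{alman25} J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. More asymmetry yields faster matrix multiplication. SODA, 2025.
\bibitem{abz26} A. Amanov, M. van den Berg and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.
\bibitem{cw90} D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.} 9, 1990.
\bibitem{duan23} R. Duan, H. Wu and R. Zhou. Faster matrix multiplication via asymmetric hashing. FOCS, 2023.
\bibitem{dupont26} E. Dupont et al. Improving the matrix multiplication exponent with modern optimization and AlphaEvolve. arXiv:2608.16884, 2026.
\bibitem{ko69} M. Kimura and T. Ohta. The average number of generations until fixation of a mutant gene in a finite population. \emph{Genetics} 61, 1969.
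\bibitem{naslund20} E. Naslund. The partition rank of a tensor and $k$-right corners in $\mathbb F_q^n$. \emph{J. Combin. Theory Ser. A} 174, 2020.
\bibitem{openai94} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, October 2026.
\bibitem{openai258} OpenAI. Complex matrix multiplication below 2.258 and rectangular bounds. Preprint, 2026.
\bibitem{rs78} I. Z. Ruzsa and E. Szemer\'edi. Triple systems with no six points carrying three triangles. \emph{Colloq. Math. Soc. J\'anos Bolyai} 18, 1978.
\bibitem{strassen87} V. Strassen. Relative bilinear complexity and matrix multiplication. \emph{J. Reine Angew. Math.} 375/376, 1987.
\bibitem{strassen88} V. Strassen. The asymptotic spectrum of tensors. \emph{J. Reine Angew. Math.} 384, 1988.
\bibitem{strassen91} V. Strassen. Degeneration and complexity of bilinear maps: some asymptotic spectra. \emph{J. Reine Angew. Math.} 413, 1991.
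\bibitem{vc15} P. Vrana and M. Christandl. Asymptotic entanglement transformation between W and GHZ states. \emph{J. Math. Phys.} 56, 2015.
\bibitem{vc17} P. Vrana and M. Christandl. Entanglement distillation from Greenberger--Horne--Zeilinger shares. \emph{Comm. Math. Phys.} 352, 2017.
\bibitem{wz26} A. Wigderson and J. Zuiddam. Asymptotic spectra: theory, applications and extensions. \emph{Bull. Amer. Math. Soc.}, doi:10.1090/bull/1880.
\bibitem{zadeh26} R. Zadeh. A faster matrix multiplication algorithm through structured optimization. arXiv:2610.10593, 2026.
\end{thebibliography}

\appendix
\section{Separation and sampling lemmas}

\subsection{Separation in every order}
\label{app:sep}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
We follow the argument of~\cite{openai94}. Write $A=\{1,\dots,a\}$ and
$b=k-a$, and let $m$ be the number of summands. Put $B=km$ and
\[
 Z=\sum_{\substack{z\in\{-B,\dots,B\}^k\\z_1+\dots+z_k=0}}
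 e_{z_1}\otimes\dots\otimes e_{z_k}.
\]
This is a restriction of the tensor for multiplying $k-1$ polynomials of
degree at most $2B$. Evaluate and interpolate at $2(k-1)B+1$ distinct
points of $\mathbb F(\varepsilon)$, where $\mathbb F$ is the ground
field, and clear denominators. This shows that $Z$ has border rank at
most $2kB$. Hence $\phi(Z)\le2k^2m$.

Restrict $U\otimes Z$ as follows. On a leg $j>a$, keep
$z_j=g_j\in[m]$. In part $t$ of a leg $i<a$, keep $z_i=y_i\in[m]$. In
part $t$ of leg $a$, keep $z_a=-(a-1)y_a-bt$ with $y_a\in[m]$. The
surviving copies of $U_t$ satisfy
\[
 \sum_{j>a}(g_j-t)+\sum_{i<a}(y_i-y_a)=0 .
\]
Under this relation,
\[
 \sum_{j>a}(g_j-t)^2=\sum_{j>a}g_j^2+\sum_{i<a}2ty_i
 -\bigl(2(a-1)ty_a+bt^2\bigr).
\]
The right side is a sum of weights on single legs, because every leg in
$A$ determines $t$. Degenerate to weight zero, which forces $g_j=t$ for
all $j>a$. The relation then gives
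\[
 \sum_{i<a}(y_i-y_a)^2=\sum_{i<a}y_i^2-(a-1)y_a^2 .
\]
A second degeneration forces all the $y_i$ to be equal. The result is
isomorphic to $(\bigoplus_tU_t)\otimes\un m_A$. Therefore
\begin{equation}
 2k^2m\,\phi(U)\ge m^{\delta(A)}\sum_t\phi(U_t).
 \label{eq:finite}
\end{equation}

Let $\beta$ be rational and $N\beta$ integral. Restrict $U^{\otimes N}$
to the products $U_{t_1}\otimes\dots\otimes U_{t_N}$ of content $N\beta$.
There are $m_N=2^{NH(\beta)-o(N)}$ of them. Their sum is separated on
$A$, and each has value $\prod_t\phi(U_t)^{N\beta_t}$.
Applying \eqref{eq:finite} to this sum gives
\[
 2k^2\phi(U)^N\ge m_N^{\delta(A)}\prod_t\phi(U_t)^{N\beta_t}.
\]
Take $N$th roots and let $N\to\infty$. Continuity covers every $\beta$.
\end{proof}

\subsection{A binomial estimate}

\begin{lemma}
\label{lem:binomial}
Fix $x\in[0,1]$, and let $Y$ be binomial with parameters $m$ and $x$.
For $u(y)=(1-y)\log(1-y)$,
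\[
 \E\,u(Y/m)=u(x)+\frac{\log e}{2m}\bigl(x-\mathbf1[x=1]\bigr)+O_x(m^{-3/2}).
\]
\end{lemma}

\begin{proof}
For $x\in\{0,1\}$, the variable $Y$ is constant and both sides agree.
Otherwise $u$ is smooth near $x$ and bounded on $[0,1]$. Hence, for all
$y\in[0,1]$,
\[
 u(y)=u(x)+u'(x)(y-x)+\tfrac12u''(x)(y-x)^2+O_x(|y-x|^3).
\]
Substitute $y=Y/m$. The difference $Y/m-x$ has mean zero, variance
$x(1-x)/m$, and third absolute moment $O(m^{-3/2})$. Since
$u''(x)=\log e/(1-x)$, the claim follows.
\end{proof}

\end{document}
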